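# Sharp duality gaps for simplices enclosed by n+1 convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawasaki considered the least total distance from a point to three planar convex sets whose union has a bounded non-empty complement. He proved that, when the minimum is non-degenerate, it is the maximum of the smallest height of a triangle in the enclosed region, and that regular triangles suffice. We determine how far both assertions extend to $n+1$ convex sets enclosing a bounded region of $\mathbb R^n$. The dual value over all simplices exceeds the primal value by at most the factor $\lceil n/2\rceil$. The dual value over regular simplices falls short of it by at most the factor $(1+o(1))\sqrt{n\ln n}$ as $n\to\infty$. The first factor is best possible and the second is asymptotically best possible, even for non-degenerate problems.

## 1. Introduction

Let $n\ge2$ and $N=n+1$. Throughout, $C_1,\dots,C_N$ are closed convex sets with non-empty interior in $\mathbb R^n$, and $\Omega:=\mathrm{cl}(\bigcap_i C_i^c)$ is non-empty and bounded. The primal problem is

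$$(P)\qquad \text{Minimize }\ \sum_{i=1}^N\|X_i-X_0\|\quad\text{subject to }\ X_0\in\mathbb R^n,\ X_i\in C_i\ (i=1,\dots,N).$$

A solution is *non-degenerate* if $X_i\ne X_0$ for all $i\ge1$. For $n=2$, this problem comes from the three-phase partition problem. Kawasaki [9] gave it a dual in terms of triangles, and in [10] he removed the primal variable from that dual. Write $h(\Delta)$ for the smallest height of a simplex $\Delta$. In $\mathbb R^n$, the dual problems of [10, Theorem 4.2 and Section 5] read as follows.

$$(D^*)\qquad \text{Maximize }\ h(\Delta)\quad\text{subject to }\ \Delta\subset\Omega\text{ is a simplex.}$$

$$(D_{\rm reg})\qquad \text{Maximize }\ h(\Delta)\quad\text{subject to }\ \Delta\subset\Omega\text{ is a regular simplex.}$$

By [10], the three optimal values agree if $n=2$ and $(P)$ has a non-degenerate minimum.

Our purpose is to find the best estimates that survive in higher dimensions. We prove

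$$1\le\frac{\sup(D^*)}{\min(P)}\le\Big\lceil\frac n2\Big\rceil,\qquad 
\frac{1-o(1)}{\sqrt{n\ln n}}\le\frac{\sup(D_{\rm reg})}{\min(P)}\le\sqrt{\frac{\lfloor N^2/4\rfloor}{n}}.\tag{1.1}$$

Both upper bounds are best possible for each $n$. The lower bound for $(D_{\rm reg})$ is asymptotically best possible, including its leading constant, and this is the main result. It rests on a geometric theorem: *every $n$-simplex of inradius $r$ contains a regular simplex of inradius $(1-o(1))r/\sqrt{n\ln n}$, and the constant $1$ cannot be increased.* A randomly rotated regular simplex gives only the constant $1/\sqrt2$.

The geometric problem amounts to rotating $n+1$ unit vectors so that their largest coordinates are small on average. The closest work we know is by Kashin and Szarek [7][8] and by Alon, Makarychev, Makarychev and Naor [2]. They study the realization of a Gram matrix by vectors or functions of small supremum norm. In particular, [2] shows that, for $n$ unit vectors and functions on a probability space, the optimal uniform bound has order $\sqrt{\ln n}$. Here we need a lower bound for the average over the vectors, and an upper bound by an isometry that does not increase the dimension, with matching constants. For the structure of the region enclosed by $n+1$ convex sets, see Lehel and Tóth [11].

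Section 2 relates $(P)$ to separating simplices. Section 3 constructs simplices that contain only small regular simplices, and Section 4 proves the matching estimate. In Section 5 we deduce (1.1) and its sharpness.

We end the introduction with some notation. Simplices are full-dimensional. The inradius and the minimal width of $\Delta$ are $r(\Delta)$ and $w(\Delta)$, and $H(\Delta)$ is the largest height of a regular simplex contained in $\Delta$. We put $L=\{x\in\mathbb R^N\mid\sum_jx_j=0\}$. The orthogonal projection onto a subspace $M$ is $P_M$, and all isometries are linear.

## 2. Separation by a simplex

We begin by showing that duality remains exact for separating simplices. We then derive a formula for $H(\Delta)$.

Let $\lambda_1,\dots,\lambda_N$ be the barycentric coordinates of a simplex $\Delta$, and let $a_i=\nabla\lambda_i$. The $a_i$ span $\mathbb R^n$ and sum to zero, and every such system of vectors comes from a simplex. The heights of $\Delta$ are $1/\|a_i\|$, and $r(\Delta)=1/\sum_i\|a_i\|$. Hence

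$$h(\Delta)\le Nr(\Delta),\quad\text{with equality when all heights are equal.}\tag{2.1}$$

**Definition 2.1.** (cf. [9][10]) A simplex $\Delta$ *separates* $\{C_i\}$ if, for some numbering of its vertices, $\lambda_i\le0$ on $C_i$ for every $i$.

The interior of such a simplex misses every $C_i$, so $\Delta\subset\Omega$. The next lemma repeats the argument of [10, Theorem 4.2].

**Lemma 2.1.** *Every simplex $\Delta\subset\Omega$ lies in a separating simplex. In particular, a separating simplex exists.*

*Proof.* The interior of $C_i$ misses $\Omega$. So there is a closed half space containing $\Delta$ whose interior misses $C_i$. The intersection of these $n+1$ half spaces has non-empty interior and lies in the bounded set $\Omega$. It is therefore a separating simplex. The last assertion holds because $\Omega$ has interior points. □

The following is a geometric form of the usual duality for minsum location problems, for which see [6].

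**Proposition 2.1.** $\min(P)=\max\{h(\Delta)\mid\Delta\text{ separates }\{C_i\}\}>0$, *and both extrema are attained.*

*Proof.* For a separating simplex and a feasible solution of $(P)$,

$$1=\sum_i\lambda_i(X_0)\le\sum_i\langle a_i,X_0-X_i\rangle\le\frac1{h(\Delta)}\sum_i\|X_i-X_0\|.$$

This is weak duality.

Fix a separating simplex with coordinates $\lambda_i^0$. The convex function $\sum_i\mathrm{dist}(X,C_i)$ dominates a positive multiple of $\sum_i\max(\lambda_i^0(X),0)$. So it is coercive and has a minimum $p>0$. By the subdifferential sum rule at a minimizer, there are affine functions $\ell_i\le\mathrm{dist}(\cdot,C_i)$ with $\|\nabla\ell_i\|\le1$ and $\sum_i\ell_i\equiv p$.

For $0\le t\le1$, the functions $(1-t)\lambda_i^0+t\ell_i/p$ sum to $1$, and the $i$-th is non-positive on $C_i$. They are linearly independent for $t=0$, hence for all but finitely many $t$. For these $t$ they are the coordinates of a separating simplex.

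Since $\Omega$ is bounded, the vertices of these simplices converge to points $V_j$ along some sequence $t\to1$. Then $\ell_i(V_j)/p=\delta_{ij}$. So the $\ell_i/p$ are the coordinates of a separating simplex whose heights are at least $p$. □

For a simplex $\Delta$, put $u_i=a_i/\|a_i\|$ and $\omega_i=r(\Delta)\|a_i\|$, so that $\sum_i\omega_i=1$. Define

$$\mu(\Delta)=\min_T\ \sum_{i=1}^N\omega_i\max_j\sqrt N\,(Tu_i)_j,\tag{2.2}$$

where $T$ runs over the isometries from $\mathbb R^n$ onto $L$.

**Lemma 2.2.** *A non-empty compact set $Z$ has a translate in $\Delta$ if and only if $\sum_i\max_{X\in Z}\langle-a_i,X\rangle\le1$. Consequently,*

$$H(\Delta)=\frac{Nr(\Delta)}{\sqrt n\,\mu(\Delta)}.\tag{2.3}$$

*Proof.* The first assertion is standard. The inclusion $Z+Y\subset\Delta$ means $\lambda_i(Y)\ge\max_{X\in Z}\langle-a_i,X\rangle$ for all $i$, and $(\lambda_i(Y))_i$ can be any vector with sum $1$.

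Given $T$, define $V_j$ by $\langle V_j,u\rangle=-\sqrt N(Tu)_j$. These points are the vertices of a regular simplex with centre $0$ and height $N/\sqrt n$, and every such simplex arises in this way. By the first assertion, the largest factor by which one of them can be scaled and then translated into $\Delta$ is $r(\Delta)/\mu(\Delta)$. □

## 3. Simplices containing only small regular simplices

This section bounds the largest possible value of $\mu$ from below. The facet normals will be close to random vectors in a subspace of dimension slightly less than $\sqrt n$. Low-dimensional configurations are also used in [2][7][8].

We use the theorem of Vapnik and Chervonenkis [15]. Suppose that a family of events cuts at most $S$ different subsets out of any $2J$ points, where $J\ge2/\varepsilon^2$. Then, for $J$ independent samples, the probability that the frequency of some event differs from its probability by more than $\varepsilon$ is at most $4Se^{-\varepsilon^2J/8}$.

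**Theorem 3.1.** *There are $n$-simplices $\Delta_n$, each with all heights equal, such that $\mu(\Delta_n)\ge(1-o(1))\sqrt{\ln n}$.*

*Proof.* Fix $0<\varepsilon<1/2$ and let $n$ be large. Put

$$d=\Big\lfloor\frac{\sqrt N}{\ln N}\Big\rfloor,\qquad k=\Big\lfloor\frac d{\ln N}\Big\rfloor,\qquad s=\sqrt{2(1-\varepsilon)\ln k},\qquad s'=\frac{2s}{(1+\varepsilon)\sqrt d}.$$

Call $x=(x_1,\dots,x_k)\in(\mathbb R^d)^k$ *spread* if each $x_l$ has distance at least $1$ from the linear span of its predecessors. Write

$$R(x;u)=\max_l\langle x_l,u\rangle-\min_l\langle x_l,u\rangle.$$

*Step 1: one spread system.* Let $x$ be spread, let $g$ be standard Gaussian in $\mathbb R^d$, and put $Y_l=\langle x_l,g\rangle$. Given its predecessors, $Y_l$ is Gaussian with variance at least $1$. So it lies in any prescribed interval of length $2s+1$ with conditional probability at most $1-p$, where

$$p=\mathbb P(|g_1|>s+\tfrac12)=k^{-1+\varepsilon+o(1)}.$$

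If $R(x;g)\le2s$, then all $Y_l$ lie in $[Y_1-\nu,\,Y_1-\nu+2s+1]$ for some $\nu\in\{0,\dots,\lceil2s\rceil\}$. Therefore

$$\mathbb P(R(x;g)\le2s)\le(2s+2)(1-p)^{k-1}=o(1).$$

Also $\|g\|\le(1+\varepsilon)\sqrt d$ with probability $1-o(1)$. Hence a uniformly distributed unit vector $\theta\in\mathbb R^d$ satisfies $\mathbb P(R(x;\theta)\le s')\le\varepsilon$ for every spread $x$.

*Step 2: all spread systems.* Put $J=\lfloor N/2\rfloor-1$. The trace of $\{\theta\mid R(x;\theta)\le s'\}$ on $2J$ given points is determined by which of at most $2Jk^2$ affine functions of $x\in\mathbb R^{kd}$ are positive. So the number of traces is at most

$$(2Jk^2+1)^{kd}=\exp\big(O(N/\ln^2N)\big).$$

By the theorem quoted above, there are unit vectors $\theta_1,\dots,\theta_J\in\mathbb R^d$ such that, for every spread $x$,

$$R(x;\theta_i)>s'\quad\text{for at least }(1-2\varepsilon)J\text{ indices }i.\tag{3.1}$$

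Let $u_1,\dots,u_N\in\mathbb R^d\subset\mathbb R^n$ consist of $\pm\theta_1,\dots,\pm\theta_J$ and two or three further unit vectors with sum zero.

*Step 3: an arbitrary isometry.* Given an isometry $T:\mathbb R^n\to L$, define $v_j\in\mathbb R^d$ by $\langle v_j,u\rangle=\sqrt N(Tu)_j$ for $u\in\mathbb R^d$. Then $N^{-1}\sum_j\langle v_j,u\rangle^2=\|u\|^2$. Thus every subspace $M\subset\mathbb R^d$ satisfies

$$\frac1N\sum_j\mathrm{dist}(v_j,M)^2=d-\dim M.$$

By successive selection, as in Dvoretzky and Rogers [4], some $k$ of the vectors $v_j/\sqrt{d-k}$ form a spread system $x$. It satisfies

$$\max_j\langle v_j,\theta_i\rangle+\max_j\langle v_j,-\theta_i\rangle\ge\sqrt{d-k}\,R(x;\theta_i).$$

Every vector in $L$ has a non-negative largest coordinate. So (3.1) gives

$$\frac1N\sum_i\max_j\sqrt N(Tu_i)_j\ \ge\ (1-2\varepsilon)\frac JN\sqrt{d-k}\,s'=\Big(\frac{(1-2\varepsilon)\sqrt{1-\varepsilon}}{1+\varepsilon}+o(1)\Big)\sqrt{\ln n}.\tag{3.2}$$

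*Step 4: perturbation.* Let $\Gamma$ be the Gram matrix of the $u_i$. For $0<t<1$, the matrix

$$\Gamma_t=(1-t)\Gamma+\frac tn\,(NI-\mathbf 1\mathbf 1^{\mathsf T})$$

is positive semidefinite, has unit diagonal, and has kernel $\mathbb R\mathbf 1$. Hence the columns of $\Gamma_t^{1/2}$ are unit vectors that span $L$ and sum to zero. Identifying $L$ with $\mathbb R^n$, we may take them as the gradients $a_i$ of a simplex with all heights equal to $1$.

As $t\to0$, these columns converge to a system isometric to $(u_i)$. The minimum over $T$ of the left side of (3.2) is continuous in the vectors, so the bound passes to this simplex for small $t$. Since $\varepsilon$ is arbitrary, the theorem follows. □

## 4. A rotation better than a random one

We first estimate a probability for random orthonormal frames. We then use it to prove that Theorem 3.1 is sharp. Four known facts are needed.

**(F1)** (Royen [14]) The standard Gaussian measure of a finite intersection of origin-symmetric closed convex sets is at least the product of their measures.

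**(F2)** ([3, Theorem II.13]) For $m\le D$, the least singular value of a $D\times m$ standard Gaussian matrix is less than $\sqrt D-\sqrt m-t$ with probability at most $e^{-t^2/2}$.

**(F3)** ([12, Theorem 5.17]) If $f$ is $\Lambda$-Lipschitz on $SO(D)$ for the Hilbert–Schmidt norm, then, under Haar measure,
$$\mathbb P(f\ge\mathbb Ef+t)\le\exp\big(-(D-2)t^2/(24\Lambda^2)\big).$$

**(F4)** Let $\theta$ be a uniformly distributed unit vector in $\mathbb R^D$ and put $\zeta_v=\sqrt D\langle\theta,v\rangle$. Then

$$\mathbb Ee^{\beta\zeta_v^2}\le(1-2\beta\|v\|^2)^{-1/2}\quad(0\le2\beta\|v\|^2<1),\qquad \mathbb E\max_{j\le N}|\zeta_{v_j}|\le\sqrt{2\ln(2N)}\,\max_j\|v_j\|.$$

To see (F4), write $\theta=g/\|g\|$ and use $\mathbb E\|g\|^{2l}\ge D^l$. This shows that the even moments of the symmetric variable $\zeta_v$ are at most those of $\langle g,v\rangle$, so the usual Gaussian estimates apply.

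**Lemma 4.1.** *For $m_0\ge1$ and $0<\beta<1/2$ there is a constant $A$ with the following property. Let $m\le m_0$ and $D\ge A$, and let $W$ be a uniformly distributed $D\times m$ matrix with orthonormal columns. Let $z_1,\dots,z_N\in\mathbb R^D$ and $\tau_1,\dots,\tau_N\ge A$. If $S:=\sum_ie^{-\beta\tau_i^2}\le D/A$, then*

$$\mathbb P\big(\sqrt D\,\|W^{\mathsf T}z_i\|\le\tau_i\|z_i\|\ \text{ for all }i\big)\ge e^{-A(S+1)}.$$

*Proof.* Choose $0<\delta<1$ with $\beta':=\beta/(1-\delta)^2<1/2$, and put $B=(1-2\beta')^{-m_0/2}$. Write $W=G(G^{\mathsf T}G)^{-1/2}$ with $G$ standard Gaussian. By Markov's inequality, the condition

$$\|G^{\mathsf T}z_i\|\le(1-\delta)\tau_i\|z_i\|$$

fails with probability at most $Be^{-\beta\tau_i^2}$. This is at most $1/2$ if $A$ is large. By (F1) and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$, all these conditions hold with probability at least $e^{-2BS}$.

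By (F2), for large $A$ the least singular value of $G$ is at least $(1-\delta)\sqrt D$, except with probability at most $e^{-\delta^2D/8}\le e^{-2BS-1}$. The two events together imply the required inequalities. Their intersection has probability at least $(1-e^{-1})e^{-2BS}$. □

**Theorem 4.1.** *For every $\varepsilon>0$ there is $n_0$ such that the following holds for $n\ge n_0$. Let $u_1,\dots,u_N$ be unit vectors in $\mathbb R^n$, and let $\omega_i\ge0$ have sum $1$. Then some isometry $T:\mathbb R^n\to L$ satisfies*

$$\sum_i\omega_i\sqrt N\,\|Tu_i\|_\infty\le(1+\varepsilon)\sqrt{\ln n}.$$

The proof sends about $\sqrt N$ principal directions of the $u_i$ to vectors with only about $\sqrt N$ distinct coordinates. On the remaining directions it conditions a random isometry on a rare event. Comparing a correlation inequality with concentration of measure is an idea from discrepancy theory; see Gluskin [5] and Rothvoss [13].

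*Proof.* Fix an integer $m\ge2$ and numbers $\beta,\kappa\in(0,1/2)$ and $\delta>0$. We take $n$ large. All constants and $o(1)$ terms depend only on these four parameters.

*Step 1: two decompositions.* Put $q=\lfloor\sqrt N\rfloor$. Divide $\{1,\dots,N\}$ into *groups* $I_1,\dots,I_q$ whose sizes differ by at most $1$. Divide each group into *blocks* with sizes between $m$ and $2m$. Denote the blocks by $J_1,\dots,J_K$, and define $c(b)$ by $J_b\subset I_{c(b)}$. There is an orthogonal decomposition

$$L=L_0\oplus L_1\oplus M_1\oplus\dots\oplus M_K,$$

where:

- $L_0$ consists of the vectors of $L$ that are constant on each group;
- $L_1$ consists of the vectors that are constant on each block and have sum zero on each group;
- $M_b$ consists of the vectors of $L$ supported on $J_b$.

We have $\dim L_0=q-1$ and $\dim L_1=K-q\ge N/(3m)$. For $j\in I_c$, the coordinate vector $e_j$ satisfies

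$$\|P_{L_0}e_j\|^2\le1/|I_c|,\qquad\|P_{L_1}e_j\|^2\le1/m.\tag{4.1}$$

Let $E\subset\mathbb R^n$ be spanned by eigenvectors for the $q-1$ largest eigenvalues of $\sum_i\omega_iu_iu_i^{\mathsf T}$, and let $F=E^\perp$. Write $u_i=y_i+z_i$ with $y_i\in E$ and $z_i\in F$. That matrix has trace $1$, so its $q$-th largest eigenvalue is at most $1/q$. Thus

$$\sum_i\omega_iz_iz_i^{\mathsf T}\preceq\frac1q\,I.\tag{4.2}$$

*Step 2: the isometry on $E$.* Choose unit vectors $\hat y_i\in E$ with $y_i=\|y_i\|\hat y_i$. For an isometry $T_0:E\to L_0$, let $\xi_{ic}$ be the common value of $\sqrt N(T_0\hat y_i)_j$ for $j\in I_c$.

Take $T_0$ uniformly at random. Since $N/((q-1)|I_c|)=1+o(1)$, (4.1) and (F4) bound $\mathbb Ee^{\beta\xi_{ic}^2}$ by a constant $A_1$. So we can fix $T_0$ with

$$\sum_i\omega_i\sum_ce^{\beta\xi_{ic}^2}\le A_1q.$$

Define positive numbers $t_i$ and $\tau_{ic}$ by

$$e^{\beta t_i^2}=N^\kappa\sum_ce^{\beta\xi_{ic}^2},\qquad\tau_{ic}^2=t_i^2-\xi_{ic}^2.$$

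The definitions and Jensen's inequality give

$$\sum_ce^{-\beta\tau_{ic}^2}=N^{-\kappa},\qquad\sum_i\omega_it_i^2\le\frac{\ln(A_1qN^\kappa)}\beta=\Big(\frac{1+2\kappa}{2\beta}+o(1)\Big)\ln n.\tag{4.3}$$

*Step 3: a rare event on $F$.* For $1\le b\le K+1$, put

$$L^{(b)}=L_1\oplus M_b\oplus\dots\oplus M_K,\qquad D_b=\dim L^{(b)}.$$

Thus $L^{(K+1)}=L_1$ and $N/(3m)\le D_b\le D_1=N-q=\dim F$. Let $T_1:F\to L^{(1)}$ be a uniformly distributed isometry, and put

$$\sigma_{ib}=\sqrt{N/D_b}\ \|P_{L^{(b)}}T_1z_i\|.$$

For $b\le K$, let $\mathcal E_b$ be the event

$$\sqrt N\,\|P_{M_b}T_1z_i\|\le\tau_{i,c(b)}\,\sigma_{ib}\quad\text{for all }i.\tag{4.4}$$

Condition on the restriction of $T_1^{-1}$ to $M_1\oplus\dots\oplus M_{b-1}$. This determines the events $\mathcal E_1,\dots,\mathcal E_{b-1}$ and the space $F_b=T_1^{-1}L^{(b)}$. Conditionally, $T_1^{-1}$ maps a fixed orthonormal basis of $M_b$ to a uniformly distributed frame in $F_b$.

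Apply Lemma 4.1 in $F_b$ to the vectors $P_{F_b}z_i$, with $m_0=2m$. Its hypotheses hold for large $n$, because (4.3) gives

$$\tau_{ic}^2\ge\frac\kappa\beta\ln N,\qquad S_b:=\sum_ie^{-\beta\tau_{i,c(b)}^2}\le N^{1-\kappa}.$$

So the conditional probability of $\mathcal E_b$ is at least $e^{-A(S_b+1)}$. Each group contains at most $2\sqrt N$ blocks, so (4.3) also gives $\sum_bS_b\le2N^{3/2-\kappa}$. Since $K\le N\le N^{3/2-\kappa}$, we obtain

$$\mathbb P(\mathcal E_1\cap\dots\cap\mathcal E_K)\ge\exp(-3AN^{3/2-\kappa}).\tag{4.5}$$

*Step 4: control of the $\sigma_{ib}$.* Put

$$\eta_i=\max_{b\le K+1}\big|\sigma_{ib}-\|z_i\|\big|,\qquad f(T_1)=\Big(\sum_i\omega_i\eta_i^2\Big)^{1/2}.$$

By the triangle inequality and (4.2),

$$|f(T_1)-f(T_1')|^2\le3m\sum_i\omega_i\|(T_1-T_1')z_i\|^2\le\frac{3m}q\|T_1-T_1'\|_{\rm HS}^2.$$

The isometries $F\to L^{(1)}$ form two copies of $SO(D_1)$. On each copy, $T_1z_i$ is distributed as $\|z_i\|g/\|g\|$, where $g$ is standard Gaussian in $L^{(1)}$.

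By Gaussian concentration and a union bound, $\max_b\big|\|P_{L^{(b)}}g\|/\sqrt{D_b}-1\big|$ tends to $0$ in probability. Moreover $D_1/N\to1$ and $\eta_i\le\sqrt{3m}$. Hence $\mathbb E\eta_i^2=o(1)$ uniformly in $i$, and $\mathbb Ef=o(1)$ on each copy. Now (F3) yields a constant $c_0>0$ with

$$\mathbb P(f>\delta)\le\exp(-c_0N^{3/2}).$$

This is smaller than the bound in (4.5). We can therefore fix $T_1$ satisfying both $f(T_1)\le\delta$ and (4.4) for every $b$.

*Step 5: the component in $L_1$.* Compose $T_1$ with a uniformly distributed orthogonal map of $L_1$, extended by the identity on every $M_b$. This changes neither the $\sigma_{ib}$ nor (4.4). By (4.1) and (F4),

$$\mathbb E\,\sqrt N\|P_{L_1}T_1z_i\|_\infty\le\sigma_{i,K+1}\sqrt{2\ln(2N)/m}.$$

Since $\sum_i\omega_i\sigma_{i,K+1}\le1+\delta$, we may assume in addition that

$$\sum_i\omega_i\sqrt N\|P_{L_1}T_1z_i\|_\infty\le(1+\delta)\sqrt{2\ln(2N)/m}.\tag{4.6}$$

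Finally, let $T=T_0\oplus T_1$. For $j\in J_b\subset I_c$ we have

$$(Tu_i)_j=(T_0y_i)_j+(P_{M_b}T_1z_i)_j+(P_{L_1}T_1z_i)_j.$$

By (4.4) and the Cauchy–Schwarz inequality,

$$\sqrt N\,\big|(T_0y_i)_j+(P_{M_b}T_1z_i)_j\big|\le|\xi_{ic}|\,\|y_i\|+\tau_{ic}(\|z_i\|+\eta_i)\le t_i(1+\eta_i).$$

Also $\sum_i\omega_it_i(1+\eta_i)\le(1+\delta)(\sum_i\omega_it_i^2)^{1/2}$. Together with (4.3) and (4.6), this gives

$$\sum_i\omega_i\sqrt N\|Tu_i\|_\infty\le(1+\delta)\Big(\sqrt{\frac{1+2\kappa}{2\beta}}+\sqrt{\frac2m}+o(1)\Big)\sqrt{\ln n}.$$

It remains to take $m$ large, $\beta$ close to $1/2$, and $\kappa,\delta$ small. □

The inradius of a regular simplex is its height divided by $N$. So (2.3) and Theorems 3.1 and 4.1 give the following.

**Corollary 4.1.** *Let $0<\varepsilon<1$ and let $n$ be sufficiently large. Every $n$-simplex of inradius $r$ contains a regular simplex of inradius $(1-\varepsilon)r/\sqrt{n\ln n}$. Some $n$-simplex of inradius $r$, with all heights equal, contains no regular simplex of inradius $(1+\varepsilon)r/\sqrt{n\ln n}$.*

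## 5. Duality gap theorems

We now return to $(P)$. Let $\gamma_n$ be the supremum of $\min(P)/\sup(D_{\rm reg})$ over all families $\{C_i\}$ in $\mathbb R^n$ satisfying the assumptions of Section 1.

**Theorem 5.1.** *As $n\to\infty$,*

$$\gamma_n=(1+o(1))\sqrt{n\ln n}.$$

*The same holds if the supremum is restricted to families of half spaces for which $(P)$ has a non-degenerate minimum.*

*Proof.* By Proposition 2.1, $\Omega$ contains a simplex $\Delta$ with $h(\Delta)=\min(P)$. By (2.1) and (2.3),

$$\sup(D_{\rm reg})\ge H(\Delta)\ge\frac{\min(P)}{\sqrt n\,\mu(\Delta)}.$$

Theorem 4.1 now gives the upper bound for $\gamma_n$.

Conversely, take $\Delta_n$ from Theorem 3.1 and put $C_i=\{\lambda_i\le0\}$, so that $\Omega=\Delta_n$. Let $X_0$ be an interior point of $\Delta_n$, and let $X_i$ be its projection onto $C_i$. Since the heights are equal,

$$\sum_i\|X_i-X_0\|=h(\Delta_n)\sum_i\lambda_i(X_0)=h(\Delta_n).$$

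By Proposition 2.1 this solution is a minimum, and it is non-degenerate. Finally, $\min(P)/\sup(D_{\rm reg})=\sqrt n\,\mu(\Delta_n)$ by (2.1) and (2.3). □

Next we turn to weak duality. Its proof in [10] uses the monotonicity of the smallest height under inclusion of triangles. This monotonicity fails for $n\ge3$, and the following theorem gives the exact consequence.

**Theorem 5.2.** *Under the assumptions of Section 1,*

$$\min(P)\le\sup(D^*)\le\Big\lceil\frac n2\Big\rceil\min(P),\qquad\sup(D_{\rm reg})\le\sqrt{\frac{\lfloor N^2/4\rfloor}n}\,\min(P).$$

*For each $n\ge2$, neither upper constant can be decreased, even if $(P)$ is required to have a non-degenerate minimum.*

*Proof.* The first inequality follows from Proposition 2.1. For the others we use a standard description of the width of a simplex (cf. Alexander [1]):

$$\frac1{w(\Delta)}=\max_{S\subset\{1,\dots,N\}}\|a_S\|,\qquad a_S:=\sum_{i\in S}a_i.\tag{5.1}$$

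Indeed, for a non-empty proper subset $S$, the function $\sum_{i\in S}\lambda_i$ maps $\Delta$ onto $[0,1]$. Hence $w(\Delta)\le1/\|a_S\|$. Conversely, let $u$ be a unit vector in a direction of minimal width. Then $\langle u,\cdot\rangle-\min_\Delta\langle u,\cdot\rangle=\sum_ic_i\lambda_i$ with $0\le c_i\le w(\Delta)$. So $u=\sum_ic_ia_i$, and convexity of the norm gives $1\le w(\Delta)\max_S\|a_S\|$.

Since $a_S=-a_{S^c}$, (5.1) implies

$$1\le h(\Delta)/w(\Delta)\le\lfloor N/2\rfloor=\lceil n/2\rceil.$$

This upper bound is approached as follows. Take $\lfloor N/2\rfloor$ copies each of a unit vector and its negative, together with $0$ if $N$ is odd. Perturb them slightly to a spanning system $(a_i)$ with sum zero.

For a regular simplex of height $1$ we have $\|a_S\|^2=|S|(N-|S|)/n$. Its ratio $h/w$ is therefore $\sqrt{\lfloor N^2/4\rfloor/n}$.

Now let $\Delta\subset\Omega$. By Lemma 2.1 it lies in a separating simplex $\Delta'$, so

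$$w(\Delta)\le w(\Delta')\le h(\Delta')\le\min(P).$$

This proves both upper bounds.

For sharpness, let $0<\eta<1$ and let $\Delta$ be any simplex of width $1-\eta$. It suffices to construct a family with $\Delta\subset\Omega$ and a non-degenerate minimum of value $1+\eta$.

Choose coordinates $(y,s)\in\mathbb R^{n-1}\times\mathbb R$ in which $\Delta\subset\{0\le s\le1-\eta\}$. Let $v_1,\dots,v_n\in\mathbb R^{n-1}$ be unit vectors forming a regular simplex with centre $0$. Put $\varphi(y)=\max_i\langle v_i,y\rangle$ and $b=\sqrt{n^2-1}$. For $\alpha>0$, define $C_N=\{s\le0\}$ and

$$C_i=\{(y,s)\mid s\ge1-\alpha\langle v_i,y\rangle,\ \ s\ge1+\eta-b\langle v_i,y\rangle\}\qquad(i\le n).$$

Then

$$\Omega=\{0\le s\le1-\alpha\varphi(y)\}\cup\{0\le s\le1+\eta-b\varphi(y)\}.$$

This union of two simplices is bounded, and it contains $\Delta$ if $\alpha$ is small.

The unit vectors $\nu_i=(bv_i,1)/n$ for $i\le n$ and $\nu_N=(0,-1)$ sum to zero. Hence every feasible solution satisfies

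$$\sum_i\|X_i-X_0\|\ge\sum_i\langle\nu_i,X_i\rangle\ge1+\eta.$$

Equality holds for the non-degenerate feasible solution $X_0=(0,1)$, $X_N=(0,0)$, $X_i=X_0+(\eta/n)\nu_i$ for $i\le n$. □

## 6. Concluding remarks

Suppose that $(P)$ has a non-degenerate minimum. Then the functions $\ell_i$ in the proof of Proposition 2.1 have unit gradients, so the resulting optimal simplex has equal heights. A triangle with equal heights is regular, which explains the role of regular triangles in [10]. Corollary 4.1 measures how far a simplex with equal heights can be from containing a comparable regular one.

Both constants in Theorem 5.2 equal $1$ for $n=2$, while for $n=3$ they are $2$ and $2/\sqrt3$. For every $n\ge3$, dropping the separation constraint from Proposition 2.1 destroys even weak duality.

Theorem 5.1 is asymptotic, and both halves of its proof are probabilistic. We have not determined $\gamma_n$ in individual dimensions, nor found explicit simplices attaining its asymptotic value.
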